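# Score-driven filtering of correlation matrices: Link functions and limits to stability

Claude

*Autonomous unpublished manuscript*

## Abstract

Can a link function always make a score-driven filter stable? For a single Gaussian correlation, Fisher's transformation yields an implicit filter that is exponentially stable for every data sequence. We show that no link function achieves this for three or more variables. More generally, a Gaussian graphical correlation model admits such a link if and only if its graph is a forest. Student's $t$ densities behave differently: the off-diagonal entries of the inverse correlation matrix give stable implicit and explicit filters in every dimension, whereas the matrix logarithm does not. We then determine how responsive a correlation filter can be. With $\nu$ degrees of freedom and eigenvalues bounded below by $\delta$, the largest learning rate that keeps the implicit update concave, measured in its slowest direction and optimized over all links, is of exact order $\delta^2+1/\nu$ for three or more variables. For two variables it equals one, whatever $\nu$ and $\delta$.

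**Keywords:** Correlation matrix; Exponential stability; Fisher transformation; Graphical model; Link function; Score-driven model.

## 1 Introduction

Score-driven filters (Creal et al., 2013; Harvey, 2013) track a time-varying parameter by moving it along the gradient of a postulated log density. Constrained parameters are usually written as a function of a free vector, called the link. The link leaves the family of densities unchanged, but it changes the filter.

Donker van Heel, Lange, van Os and van Dijk (2025; henceforth DLOD) give conditions under which these filters forget their initialization for *every* data sequence. The implicit score-driven (ISD) filter needs the negative Hessian of the log density to be bounded below by some $\alpha>-\infty$, uniformly in the parameter and the observation. The explicit (ESD) filter also needs an upper bound $\beta<\infty$. Both constants depend on the link.

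One entry in their Table 2 stands out. The log density of two standardized Gaussian variables is not concave in their correlation, and its score is unbounded. Yet under Fisher's transformation $\alpha=-1/4$, so the ISD filter can be made stable. We ask which link plays this role for an $n\times n$ correlation matrix.

Our answer has three parts. First, for Gaussian densities and $n\ge3$ there is no such link (Theorem 1). If conditional independence restrictions are imposed through a graph, a link exists precisely when the graph has no cycle. The obstruction also covers non-smooth links and links with redundant parameters.

Second, Student's $t$ densities admit a suitable link for every dimension and every graph (Theorem 2). It takes the off-diagonal entries of the inverse correlation matrix as free parameters and stabilizes both filters. The generalized Fisher transformation of Archakov and Hansen (2021) stabilizes neither when $n\geq 3$.

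Third, we quantify the cost of avoiding the obstruction by heavy tails or by a floor on the eigenvalues (Theorem 3). We derive upper and lower bounds of the same order for the best learning rate over all links. They show that the advantage of implicit over explicit updates, which grows linearly in $\nu$ for two variables, stays bounded in $\nu$ for three or more.

Section 2 defines the filters. Sections 3 and 4 present the results, and Section 5 concludes. Proofs are in Appendix A.

### 1.1 Contribution relative to existing work

Three lines of research are closely related: filter stability, dynamic correlation models, and parametrizations of correlation matrices.

First, Lange et al. (2025) and DLOD give sufficient conditions for stability under a *given* parametrization. We optimize over parametrizations, so our negative results concern the statistical model itself.

Second, score-driven correlation models go back to Creal et al. (2011). Blasques et al. (2018) study stationarity in the bivariate case, and Hafner and Wang (2023) filter the logarithm of the correlation matrix. The closest stability result is that of D'Innocenzo and Lucas (2024), who establish invertibility in any dimension for a cascade of bivariate partial-correlation filters. Theorem 2 uses the score of the joint density and gives a contraction that holds for all data.

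Third, many unconstrained parametrizations are available; see Pinheiro and Bates (1996), Archakov and Hansen (2021, 2026), Zwiernik (2023), and Hansen and Tong (2026). The one in Theorem 2 is an instance of the mixed parametrization of Barndorff-Nielsen (1978), which Zwiernik (2023) develops for covariance models. Our contribution there is the curvature bound. Améndola and Zwiernik (2021) study for which data the Gaussian likelihood is concave in the correlations themselves. We are not aware of an earlier obstruction or learning-rate bound that covers all parametrizations of correlation matrices.

## 2 Implicit and explicit correlation filters

### 2.1 Problem setting

Let $\mathcal C_n$ be the set of positive-definite $n\times n$ correlation matrices $R$, and write $K=R^{-1}$. For a graph $G$ on $\{1,\dots,n\}$ with $k\ge1$ edges, define
$$
\mathcal M(G):=\{R\in\mathcal C_n:\ K_{ij}=0\text{ whenever }i\ne j\text{ are not adjacent in }G\}.
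$$
This is a $k$-dimensional manifold (Appendix A.1), and the complete graph gives $\mathcal C_n$. Up to constants, the Gaussian and Student's $t$ log densities of $y\in\mathbb R^n$ are
$$
\ell_\infty(y\mid R)=\tfrac12\log\det K-\tfrac12y^\top Ky,\qquad
\ell_\nu(y\mid R)=\tfrac12\log\det K-\kappa\log(\nu-2+y^\top Ky),
$$
where $\nu>2$ and $\kappa=(\nu+n)/2$.

A *link* is a $C^2$ diffeomorphism $\theta\mapsto R(\theta)$ from an open convex set $\Theta\subseteq\mathbb R^k$ onto the model. We write $\ell(y\mid\theta)$ for the resulting log density. We denote by $\alpha$ and $\beta$ the infimum and supremum, over $y$ and $\theta$, of the eigenvalues of $-\nabla^2\ell(y\mid\theta)$.

### 2.2 Filtering algorithm

For a static learning-rate matrix $H=P^{-1}\succ0$, the updates are
$$
\text{ISD:}\qquad\theta_{t|t}\in\operatorname*{argmax}_{\theta\in\Theta}\Big\{\ell(y_t\mid\theta)-\tfrac12\|\theta-\theta_{t|t-1}\|_P^2\Big\},\tag{1}
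$$
$$
\text{ESD:}\qquad\theta_{t|t}=\theta_{t|t-1}+H\,\nabla\ell(y_t\mid\theta_{t|t-1}),\tag{2}
$$
where $\|x\|_P^2=x^\top Px$. The ISD filter requires a maximizer to exist, and ties may be broken by any rule. The ESD filter requires $\Theta=\mathbb R^k$. Both use the prediction step $\theta_{t+1|t}=\omega+\Phi(\theta_{t|t}-\omega)$, which must map $\Theta$ into itself. We take $\Phi$ to be nonsingular, which excludes filters that achieve stability by discarding their state.

**Definition 1 (Exponential stability; DLOD).** A filter is *exponentially stable* if there are $W\succ0$ and $\tau<1$ such that any two paths driven by the same data satisfy
$$
\|\theta_{t|t}-\tilde\theta_{t|t}\|_W^2\le\tau^t\,\|\theta_{0|0}-\tilde\theta_{0|0}\|_W^2
$$
for all $t$, all starting points and all data sequences.

### 2.3 Reformulation as a curvature condition

We use the following special case of Theorem 1 of DLOD. Let $\Theta=\mathbb R^k$, $H=\eta I$ and $\Phi=\phi I$. Then each step multiplies the distance between two paths by at most
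$$
\frac{|\phi|}{1-\eta a}\quad\text{(ISD)},\qquad\qquad|\phi|(1+\eta L)\quad\text{(ESD)},\tag{3}
$$
where $a\ge\max\{0,-\alpha\}$ with $\eta a<1$, and $L\ge\max\{-\alpha,\beta\}$. For correlation models, finite curvature bounds are also necessary.

**Lemma 1 (Stability and curvature).** *Fix $\nu\in(2,\infty]$ and a link onto $\mathcal M(G)$.*

*(a) Some ISD filter is exponentially stable if and only if $\Theta=\mathbb R^k$ and $\alpha>-\infty$. For every stable ISD filter, the objective in (1) is concave for all $y_t$.*

*(b) Some ESD filter is exponentially stable if and only if $\Theta=\mathbb R^k$, $\alpha>-\infty$ and $\beta<\infty$.*

Part (a) rests on the known relation between single-valued proximal maps and convexity (e.g., Wang, 2010).

## 3 Stability of correlation filters

### 3.1 Gaussian densities

**Theorem 1 (Stable Gaussian filters exist only on forests).** *For the Gaussian density on $\mathcal M(G)$, the following are equivalent.*

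*(a) Some link admits an exponentially stable ISD filter.*

*(b) There are a convex set $\Theta$ in some $\mathbb R^p$, a map $R(\cdot)$ from $\Theta$ onto $\mathcal M(G)$, and a constant $c$ such that $\ell_\infty(y\mid R(\theta))-c\|\theta\|^2$ is concave in $\theta$ for every $y$.*

*(c) $G$ is a forest.*

*For a forest, the link $R_{ij}=\tanh(\theta_{ij}/2)$ on the edges has $\alpha=-1/4$. In contrast, no link onto any $\mathcal M(G)$ admits an exponentially stable ESD filter, even if $H$ in (2) is replaced by an arbitrary nonsingular matrix $H(\theta_{t|t-1})$.*

In particular, no Gaussian filter (1) or (2) for an unrestricted correlation matrix is exponentially stable when $n\ge3$.

**Remark 1 (Scope).** The map in (b) need not be smooth or one-to-one, and $p$ may exceed $k$. Thus (b) also fails for redundant parametrizations of $\mathcal C_n$, $n\ge3$, such as rescaling a positive-definite matrix to have unit diagonal. The failure is more severe than a contraction coefficient above one. By the proof of Lemma 1, for every link on $\mathbb R^k$ and every $H$, there is a nonempty open set of observations for which the implicit update either fails to exist or is discontinuous in the prediction.

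**Remark 2 (Source of the obstruction).** For an unrestricted *covariance* matrix, $\ell_\infty$ is concave in $K$, so the difficulty comes from the unit diagonal. It implies
$$
y^\top Ky=1+(y-Re_i)^\top K(y-Re_i)\qquad\text{whenever }y_i=1,\tag{4}
$$
where $e_i$ is the $i$th unit vector. Large observations force $y^\top K(\theta)y$ to be convex in $\theta$. By (4), the parameters that share a given column of $R$ must then form a convex set. The proof shows that, on a cycle, these sets are unbounded and their behavior at infinity is contradictory.

### 3.2 Student's $t$ densities

The *precision link* takes $\theta$ to be the entries $K_{ij}$ on the edges of $G$. These range freely over $\mathbb R^k$, and $R(\theta)$ is recovered by solving a strictly convex problem in $n$ variables (Appendix A.1). The *logarithmic link* onto $\mathcal C_n$ takes $\theta$ to be the below-diagonal entries of $\log R$. These also range freely (Archakov and Hansen, 2021, Thm. 1).

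**Theorem 2 (Stable Student's $t$ filters in every dimension).** *Let $2<\nu<\infty$.*

*(a) For every graph $G$, the precision link satisfies*
$$
-LI\preceq\nabla^2\ell_\nu(y\mid\theta)\preceq LI\quad\text{for all }y,\theta,\qquad L:=4n^2(\nu+n).
$$
*With $\Phi=\phi I$ and $H=\eta I$, both filters are exponentially stable whenever $\eta L<1-|\phi|$.*

*(b) For $n\ge3$, the logarithmic link has $\alpha=-\infty$. It therefore admits no exponentially stable filter (1) or (2).*

The learning rates allowed by part (a) shrink like $1/\nu$. The next section shows that no other link avoids this when $n\ge3$.

## 4 Sharp learning-rate bounds for correlation filters

A second way around Theorem 1 is to exclude nearly singular matrices. To treat both remedies together, consider links onto
$$
\mathcal C_n(\delta):=\{R\in\mathcal C_n:\lambda_{\min}(R)>\delta\},\qquad0\le\delta\le\tfrac12 .
$$
Learning rates under different links must be compared on a common scale. Let $r$ collect the below-diagonal entries of $R$, and let $J(R)=\partial r/\partial\theta^\top$. To first order, either update changes $r$ by $\Gamma(R)\nabla_r\ell$, where
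$$
\Gamma(R):=J(R)\,H\,J(R)^\top .
$$
For example, the Gaussian score for $r_{ij}$ at $R=I$ is $y_iy_j$. Hence $\Gamma(I)$ is the weight that the filter gives to the newest cross products.

**Definition 2 (Best learning rate).** A link onto $\mathcal C_n(\delta)$ and a matrix $H$ are *admissible* if the objective in (1) is concave for every $y_t$. Let $\gamma_n(\nu,\delta)$ be the supremum of $\lambda_{\min}(\Gamma(I))$ over all admissible pairs, or zero if there are none.

Admissibility is a weak form of Assumption 1(b) of DLOD. For $\delta=0$, Lemma 1 shows that every stable ISD filter is admissible.

**Theorem 3 (Optimal learning rate over all links).** *Let $\nu\in(2,\infty]$ and $\delta\in[0,\frac12]$.*

*(a) For two variables, $\gamma_2(\nu,\delta)=1$, and Fisher's transformation attains this value.*

*(b) For $n\ge3$, there are constants $0<c_n\le C_n<\infty$, depending only on $n$, such that*
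$$
c_n\Big(\delta^2+\frac1\nu\Big)\;\le\;\gamma_n(\nu,\delta)\;\le\;C_n\Big(\delta^2+\frac1\nu\Big).
$$

**Table 1: Best learning rate $\gamma_n(\nu,\delta)$.**

| Density | $n=2$ | $n\ge3$ | Link attaining the order for $n\ge3$ |
|---|---|---|---|
| Gaussian | $1$ | no admissible link | none |
| Gaussian, floor $\delta>0$ | $1$ | order $\delta^2$ | identity link |
| Student's $t$, no floor | $1$ | order $1/\nu$ | precision link |

Thus, for Gaussian densities and fixed $n\ge3$, no transformation improves on the raw correlations by more than a constant factor. The proof identifies a direction in which $R$ approaches singularity and cannot be slowed down by any admissible link. No such direction exists for $n=2$.

**Remark 3 (Implicit versus explicit updates).** The step-size condition $\lambda_{\max}(H)\le2/\beta$ of DLOD for the ESD filter implies $\Gamma(I)\preceq(n/\nu)I$ under every link (Appendix A.5). The precision link attains the order $1/\nu$. For $n=2$, implicit updates therefore permit learning rates that are larger by a factor of order $\nu$. For $n\ge3$ and $\delta=0$, both filters are limited to the same order $1/\nu$.

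## 5 Conclusion

The stability of the bivariate Gaussian correlation filter extends to forests and to no other graph, whichever link is used. Student's $t$ densities restore stability in every dimension under the precision link. For unrestricted matrices with $n\ge3$, the best learning rate has exact order $\delta^2+1/\nu$, so responsiveness must be paid for with heavy tails or an eigenvalue floor.

These results concern guarantees that hold for all data. They do not rule out almost-sure invertibility under a particular data-generating process, and they do not cover implicit updates with state-dependent or non-quadratic penalties. We have not optimized the dependence of the constants on $n$.

## A Proofs of main results

### A.1 Preliminaries

Matrix norms are Frobenius norms unless marked "op". We write $f_y(\theta):=y^\top K(\theta)y$. Every $R\in\mathcal C_n$ satisfies $R\preceq nI$. Moreover,
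$$
R_1,R_2\in\mathcal C_n,\quad R_1^{-1}\preceq R_2^{-1}\quad\Longrightarrow\quad R_1=R_2,\tag{A.1}
$$
because $R_1-R_2$ is then positive semidefinite with zero trace.

**The precision link.** Let $X$ be symmetric with zero diagonal. On the diagonal matrices $D$ with $X+D\succ0$, the function $\operatorname{tr}(X+D)-\log\det(X+D)$ is strictly convex and has compact sublevel sets. Its unique stationary point is characterized by $R=(X+D)^{-1}\in\mathcal C_n$. Its Hessian is the entrywise product $R\circ R\succ0$, so $D$ depends smoothly on $X$. Hence $X\mapsto R$ is a diffeomorphism onto $\mathcal C_n$. Restricting $X$ to the edges of $G$ gives a diffeomorphism from $\mathbb R^k$ onto $\mathcal M(G)$.

**Derivatives.** Along a $C^2$ curve $R(s)$ in $\mathcal C_n$, with dots denoting derivatives, set $E=R^{1/2}\dot KR^{1/2}$ and $F=R^{1/2}\ddot KR^{1/2}$. Then
$$
\dot R=-R^{1/2}ER^{1/2},\qquad\ddot R=R^{1/2}(2E^2-F)R^{1/2},\tag{A.2}
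$$
and both matrices have zero diagonal. Let $z=K^{1/2}y/(\nu-2+y^\top Ky)^{1/2}$, which ranges over the open unit ball. Differentiation gives $\dot\ell_\nu=\frac12\operatorname{tr}E-\kappa z^\top Ez$ and
$$
-\ddot\ell_\nu=\tfrac12\big(\|E\|^2-\operatorname{tr}F\big)+
\begin{cases}\kappa\,\big[z^\top Fz-(z^\top Ez)^2\big],&\nu<\infty,\\[2pt]
\tfrac12\,y^\top K^{1/2}FK^{1/2}y,&\nu=\infty.\end{cases}\tag{A.3}
$$

**Two variables.** With $R_{12}=\tanh(\theta/2)$,
$$
\tfrac12\log\det K=\log\cosh(\theta/2),\qquad
f_y(\theta)=\tfrac14\big[(y_1+y_2)^2(1+e^{-\theta})+(y_1-y_2)^2(1+e^{\theta})\big].
$$
Both $f_y$ and $\log(\nu-2+f_y)$ are convex. Hence $\alpha=-1/4$ for all $\nu\in(2,\infty]$, attained at $y=0$ and $\theta=0$, as reported by DLOD.

### A.2 Proof of Lemma 1

Sufficiency follows from (3), so we prove necessity.

Suppose that the ISD filter is defined. If $\theta$ tends to a finite boundary point of $\Theta$, then $R(\theta)$ has no accumulation point in $\mathcal M(G)$. Since $\mathcal M(G)$ is closed in $\mathcal C_n$, we get $\det R(\theta)\to0$. The objective in (1) would then be unbounded for $y_t=0$. Hence $\Theta=\mathbb R^k$.

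For either filter, the prediction step is now an affine bijection of $\mathbb R^k$. Definition 1 with $t=1$ shows that the update map $U_y:\theta_{t|t-1}\mapsto\theta_{t|t}$ is Lipschitz, uniformly in $y$. For the ESD filter, this bounds the Hessian and proves (b).

For the ISD filter, let $g=-\ell(y\mid\cdot)+\frac12\|\cdot\|_P^2$, with convex conjugate $g^*$. The point $T(x):=U_y(Hx)$ maximizes $x^\top\theta-g(\theta)$. Thus $g^*$ is finite and $T(x)\in\partial g^*(x)$. If $\theta\in\partial g^*(x)$, monotonicity gives $(T(x+sh)-\theta)^\top h\ge0$ for all $h$ and all $s>0$. By continuity of $T$, it follows that $\theta=T(x)$.

The convex function $g^{**}\le g$ is finite, so it has a subgradient $x$ at any given $\theta$. Then $\theta\in\partial g^*(x)$, so $\theta=T(x)$ and
$$
g(\theta)=x^\top\theta-g^*(x)=g^{**}(\theta).
$$
Hence $g$ is convex, that is, $-\nabla^2\ell\succeq-P$. ∎

### A.3 Proof of Theorem 1

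**Explicit filters.** As in Appendix A.2, stability makes $U_y$ Lipschitz uniformly in $y$. We have $U_{sy}-U_0=-\frac12s^2H(\theta)\nabla f_y(\theta)$. Letting $s\to\infty$ shows that $H(\theta)\nabla f_y(\theta)$ is constant in $\theta$. For $y=R(\theta_0)e_i$, the function $f_y$ is minimized at $\theta_0$ by (4), so this constant is zero. Then $f_y\equiv1$, and by (4) the $i$th column of $R(\theta)$ is constant. This holds for every $i$, contradicting $k\ge1$.

**(c) implies (a).** For a forest, the edge correlations are free coordinates in $(-1,1)^k$. The density is the product of the bivariate edge densities, times a factor that depends only on the standard normal marginals (Lauritzen, 1996). Under Fisher's transformation on each edge, the Hessian is therefore diagonal and $\alpha=-1/4$. By (3), the ISD filter is stable whenever $\eta<4(1-|\phi|)$.

**(a) implies (b).** This follows from Lemma 1.

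**(b) implies (c).** Suppose that $G$ has a cycle and that (b) holds. Choose $p$ as small as possible, so that $\Theta$ has an interior point $\theta_0$.

*Step 1: Reduction to a closed domain.* Scaling $y$ to infinity shows that every $f_y$ is convex. In particular, $K$ is continuous on the interior of $\Theta$. Taking $y=0$ shows that $\frac12\log\det R(\theta)+c\|\theta\|^2$ is convex, and hence bounded below on bounded sets. Therefore
$$
K\text{ is bounded on bounded subsets of }\Theta.\tag{A.4}
$$
Let $\theta_j\in\Theta$ converge to $\bar\theta$, with $K(\theta_j)\to K_1$. For $0<s<1$, convexity and interior continuity give
$$
K\big((1-s)\theta_0+s\bar\theta\big)\preceq(1-s)K(\theta_0)+sK_1 .
$$
Any limit point $\bar K$ of the left side as $s\uparrow1$ satisfies $\bar K\preceq K_1$. Both matrices have inverses in $\mathcal M(G)$, so $\bar K=K_1$ by (A.1). Thus $K_1$ does not depend on the sequence, and $K$ extends continuously to the closure of $\Theta$. The extension still satisfies (b). We may therefore assume that $\Theta$ is closed and $K$ is continuous.

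*Step 2: Behavior along rays.* Let $d\neq0$ be a recession direction of $\Theta$. A closed convex function that is bounded above on one ray with direction $d$ is nonincreasing on all such rays (Rockafellar, 1970, Thm. 8.6). Hence
$$
V(d):=\Big\{y:\sup_{s\ge0}f_y(\theta+sd)<\infty\Big\}
$$
does not depend on $\theta\in\Theta$, and $f_y$ is nonincreasing along $d$ for $y\in V(d)$. The set $V(d)$ is a linear subspace, since $f_{y+y'}\le2f_y+2f_{y'}$.

We claim that $V(d)\ne\mathbb R^n$. Otherwise $K(\theta+sd)\preceq K(\theta)$, so $K$ is constant along $d$ by (A.1). Then $R$ descends to the projection of $\Theta$ on $d^\perp$. Any two points of this projection lift to points of $\Theta$ with the same component along $d$. Hence (b) holds on the projection, contradicting the minimality of $p$.

Next we claim that, for every $\theta\in\Theta$,
$$
\text{every limit point of }R(\theta+sd)\text{ as }s\to\infty\text{ has its range in }V(d).\tag{A.5}
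$$
For each unit vector $y\perp V(d)$, there is an $s_y>0$ with $f_y(\theta+s_yd)>f_y(\theta)+1$. This inequality persists in a neighborhood of $y$. Convexity and compactness then give a $c'>0$ such that $f_y(\theta+sd)\ge c's\|y\|^2$ for all $y\perp V(d)$ and all large $s$.

A column of $R(\theta+sd)$ has Euclidean norm at most $\sqrt n$, and it has norm one in the metric $K(\theta+sd)$. Its component in $V(d)$ is bounded in that metric, because $f_y$ is nonincreasing along $d$ for $y\in V(d)$. Its component in $V(d)^\perp$ is therefore also bounded in that metric, and so tends to zero. This proves (A.5).

*Step 3: Unbounded convex fibers.* Label a shortest cycle $1,\dots,m$. It has $m\ge3$ and no chords. Define
$$
\mathcal U:=\{u\in\mathbb R^n:1=u_1>u_2>\dots>u_m>0,\ u_j=0\text{ for }j>m\},
$$
$$
\mathcal A(u):=\{\theta\in\Theta:R(\theta)e_1=u,\ R(\theta)e_j=e_j\text{ for }j>m\}.
$$
By (4), $\mathcal A(u)$ is the set where $f_u\le1$ and $f_{e_j}\le1$ for all $j>m$. It is therefore closed and convex. We show that it is nonempty and unbounded for every $u\in\mathcal U$.

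For $i\le m$, let $\sigma_i=(u_i^{-2}-1)^{1/2}$. Given $b\ge0$, let $t_i\ge0$ solve $t_i+bt_i^2=\sigma_i^2$, so that $0=t_1<\dots<t_m$. Take independent standard normals $\xi,\zeta$ and an independent Brownian motion $W$, and set
$$
x_i=\xi+W(t_i)+\sqrt b\,t_i\,\zeta .
$$
Let $R_b$ be the covariance matrix of $(u_1x_1,\dots,u_mx_m)$, extended by an identity block. It has unit diagonal and first column $u$. By the Sherman–Morrison formula, the inverse covariance matrix of $x$ has quadratic form
$$
x_1^2+\sum_{i<m}\frac{(x_{i+1}-x_i)^2}{t_{i+1}-t_i}-\frac{b\,(x_m-x_1)^2}{1+bt_m}.
$$
Only edges of the cycle appear, so $R_b\in\mathcal M(G)$. By surjectivity, $R_b=R(\theta)$ for some $\theta\in\mathcal A(u)$. As $b\to\infty$, the leading block of $R_b$ tends to the matrix with entries $u_iu_j(1+\sigma_i\sigma_j)$, which has rank $2<m$. Hence $K$ is unbounded on $\mathcal A(u)$, and $\mathcal A(u)$ is unbounded by (A.4).

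*Step 4: Contradiction.* Fix $u\in\mathcal U$ and a recession direction $d\ne0$ of $\mathcal A(u)$, which is also one of $\Theta$ (Rockafellar, 1970, Thms. 8.3–8.4). Write $V=V(d)$. Then $u\in V$, and $e_j\in V$ for $j>m$.

Since $V\ne\mathbb R^n$, we have $\operatorname{tr}K\to\infty$ along a ray with direction $d$. Let $S\succeq0$ be a limit point of $K/\operatorname{tr}K$ along that ray. Then $S\ne0$, $Sy=0$ for $y\in V$, and the off-diagonal entries of $S$ vanish outside the cycle. The matrix $S$ plays the role of a stress matrix in rigidity theory (Connelly, 1982).

Take any $\tilde u\in\mathcal U\cap V$. A ray with direction $d$ that starts in $\mathcal A(\tilde u)$ stays there, because $f_{\tilde u}$ and the $f_{e_j}$ with $j>m$ are nonincreasing on it. Let $\bar R(\tilde u)$ be a limit point of $R$ along this ray. Its first column is $\tilde u$, and $S\bar R(\tilde u)=0$ by (A.5). Writing $\bar R(\tilde u)$ as the Gram matrix of unit vectors $a_1,\dots,a_n$, we obtain
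$$
S_{i,i-1}a_{i-1}+S_{ii}a_i+S_{i,i+1}a_{i+1}=0,\qquad i=1,\dots,m,
$$
with indices taken modulo $m$.

No two of $a_1,\dots,a_m$ are parallel, because the numbers $a_1^\top a_i=\tilde u_i$ are positive and distinct. In each relation, the three coefficients are therefore all zero or all nonzero. Since $S$ is symmetric and nonzero, the second alternative propagates around the whole cycle. The relation for $i=2$ gives
$$
S_{21}^2+S_{22}^2+2S_{21}S_{22}\,\tilde u_2=S_{23}^2,\qquad S_{21}S_{22}\ne0 .
$$
Thus $\tilde u_2$ takes the same value for all $\tilde u\in\mathcal U\cap V$.

However, $w:=\bar R(u)(e_2-u_2e_1)$ lies in $V$ by (A.5). It has $w_1=0$, $w_2=1-u_2^2>0$, and $w_j=0$ for $j>m$. For small $s>0$, the vector $u+sw$ lies in $\mathcal U\cap V$ and has a different second coordinate. This is a contradiction. ∎

### A.4 Proof of Theorem 2

**Part (a).** Move along a line in $\mathbb R^k$ with unit direction. Write $K=X+D$ as in Appendix A.1, so that $\|\dot X\|^2=2$ and $\ddot X=0$. Let $\Pi$ be the orthogonal projection onto the space of matrices $R^{1/2}\Lambda R^{1/2}$ with $\Lambda$ diagonal.

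By (A.2), both $E$ and $2E^2-F$ are orthogonal to this space. Both $E-R^{1/2}\dot XR^{1/2}$ and $F$ belong to it. Hence
$$
E=(\mathrm{id}-\Pi)\big(R^{1/2}\dot XR^{1/2}\big),\qquad F=2\,\Pi(E^2),
$$
and consequently
$$
\|E\|^2\le2n^2,\qquad\|F\|\le2\|E\|^2,\qquad\|2E^2-F\|\le2\|E\|^2.\tag{A.6}
$$
Using $|\operatorname{tr}F|\le\sqrt n\,\|F\|$ in (A.3), we obtain
$$
|\ddot\ell_\nu|\le\big(\tfrac12+\sqrt n+3\kappa\big)\,2n^2\le4n^2(\nu+n).
$$
Stability follows from (3) with $a=L$.

**Part (b).** We show that $\alpha>-\infty$ would force the score to grow at most linearly in $\theta$, whereas it grows exponentially. Constants $C$ do not depend on $y$ or $\theta$.

Write $\log R=X+D$, where $X$ is the off-diagonal part. Since $\operatorname{tr}R=n$, Jensen's inequality gives
$$
0\le\operatorname{tr}(R\log R)=\operatorname{tr}(RX)+\log\det R .
$$
Hence $-\log\lambda_{\min}(R)\le n\|X\|+n\log n$. The ratio $(\nu-2+y^\top Ky)/(\nu-2+y^\top y)$ lies between $1/n$ and $1/\lambda_{\min}(R)$. It follows that
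$$
|\ell_\nu(y\mid\theta)-\ell_\nu(y\mid0)|\le C(1+\|\theta\|).
$$
If $\alpha>-\infty$, then for every unit vector $h$,
$$
\ell_\nu(y\mid\theta-h)\le\ell_\nu(y\mid\theta)-h^\top\nabla\ell_\nu(y\mid\theta)-\alpha/2 .
$$
Together these give $\|\nabla\ell_\nu(y\mid\theta)\|\le C(1+\|\theta\|)$.

Now let $R_{12}=\tanh a$ with $a$ large, and set all other correlations to zero, so that $\|\theta\|=a$. The vector $v=(e_1-e_2)/\sqrt2$ is an eigenvector of $R$ with eigenvalue $\lambda=2/(1+e^{2a})$, and $e_3$ is an eigenvector with eigenvalue one. Consider the curve $R+sM$ in $\mathcal C_n$, where $M=ve_3^\top+e_3v^\top$.

At $s=0$, the derivative of the matrix logarithm is $M\log\lambda/(\lambda-1)$, so $\|\dot\theta\|\le Ca$. Also $E=-\lambda^{-1/2}M$. Choosing $y$ such that $z=(v+e_3)/2$ gives $\dot\ell_\nu=\kappa/(2\sqrt\lambda)$. Thus $\sup_y\|\nabla\ell_\nu(y\mid\theta)\|\ge e^a/(Ca)$, a contradiction. The last statement follows from Lemma 1. ∎

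### A.5 Proof of Theorem 3 and Remark 3

**Bounds at the identity.** At $R=I$, (A.2) gives $E_{ii}=0$, $\|E\|^2=2\|\dot r\|^2$ and $\operatorname{tr}F=2\|E\|^2$. For $y=0$, (A.3) becomes $-\ddot\ell=-\|\dot r\|^2$. Admissibility therefore requires $J^\top J\preceq P$, which is equivalent to $\Gamma(I)\preceq I$. Hence $\gamma_n\le1$ for all $n$. For $n=2$, Fisher's transformation is admissible with $H=4$ and has $J(I)=1/2$. This proves (a).

For Remark 3, let $z\to e_i$ in (A.3) and average over $i$. This gives $\sup_y(-\ddot\ell_\nu)\ge(1+2\nu/n)\|\dot r\|^2$ at $R=I$. The step-size condition implies $-\nabla^2\ell_\nu\preceq2P$, so $\Gamma(I)\preceq(n/\nu)I$.

**Lower bound in (b).** Let $\delta>0$ and take $\theta=r$. Then $F=2E^2$ along lines, so the last term in (A.3) is nonnegative. Hence $-\ddot\ell\ge-\frac12\|E\|^2\ge-\|\dot r\|^2/\delta^2$. Thus $H=\delta^2I$ is admissible, and $\gamma_n\ge\delta^2$.

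Let $\nu<\infty$ and take $R=\delta I+(1-\delta)\tilde R(\theta)$, where $\tilde R$ is the precision link onto $\mathcal C_n$. The matrix $T=\sqrt{1-\delta}\,R^{-1/2}\tilde R^{1/2}$ has operator norm at most one. By (A.2),
$$
E=T\tilde ET^\top,\qquad2E^2-F=T(2\tilde E^2-\tilde F)T^\top .
$$
By (A.6), $\|E\|\le\|\tilde E\|$ and $\|F\|\le4\|\tilde E\|^2$. The Hessian therefore has operator norm at most $2L$, and $H=I/(2L)$ is admissible. Since $J(I)=-(1-\delta)I$, we get $\gamma_n\ge1/(8L)$. The larger of the two bounds is at least $c_n(\delta^2+1/\nu)$.

**Upper bound in (b).** Take an admissible pair. After a linear change of $\theta$, we may assume $H=I$. Let $N(R)=\|J(R)^{-1}\|_{\rm op}$, so that $\lambda_{\min}(\Gamma(R))=N(R)^{-2}$. Fix any $\varepsilon>0$ with $\varepsilon^2>\delta^2+1/\nu$. It suffices to prove $N(I)\ge c/\varepsilon$.

Below, $c$, $C$ and the constants in $O(\cdot)$ depend only on $n$. Since $N(I)\ge1$, we may assume that $\varepsilon$ is smaller than any given positive constant that depends only on $n$.

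*Step 1: A constraint along lines.* Along $\theta_0+sh$, admissibility means $-\ddot\ell\ge-\|h\|^2$. For $\nu<\infty$, let $z$ tend to a unit eigenvector for $\lambda_{\min}(F)$ in (A.3). Using $\operatorname{tr}F\ge n\lambda_{\min}(F)$ and $\kappa-n/2=\nu/2$, we obtain
$$
F\succeq-\mu I,\qquad\mu:=\big(2\|h\|^2+\|E\|^2\big)/\nu .
$$
For $\nu=\infty$, scaling $y$ gives the same inequality with $\mu=0$. Write $A=\dot R$ and $Z=R^{1/2}(F+\mu I)R^{1/2}$. By (A.2),
$$
\dot A=2AKA+\mu R-Z,\qquad Z\succeq0,\qquad Z_{ii}=2(AKA)_{ii}+\mu.\tag{A.7}
$$

*Step 2: A line along which $R$ cannot slow down.* Let $R_*$ be the singular equicorrelation matrix with off-diagonal entries $-1/(n-1)$. Its null vector is $v_*=(1,\dots,1)^\top/\sqrt n$. Set $R_0=(1-\lambda_0)R_*+\lambda_0I$, where the small constant $\lambda_0=\lambda_0(n)$ is fixed below, and assume $6\varepsilon<\lambda_0$.

Let $A_0$ be symmetric with entries $(1,2)$ and $(1,3)$ equal to $-1$, entry $(2,3)$ equal to $1$, and zeros elsewhere. Then
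$$
A_0v_*=-\frac{2}{\sqrt n}\,e_1 .
$$
This construction is where $n\ge3$ is used.

For $(R,A)$ near $(R_*,A_0)$, let $\lambda$ be the smallest eigenvalue of $R$ and $v$ its unit eigenvector near $v_*$. Set $w=Av$ and $Q=\sum_{j\ge2}|w_j|$. By continuity, there is a $\rho=\rho(n)>0$ with the following property. If $\lambda_0$, $\|R-R_0\|$ and $\|A-A_0\|$ are at most $\rho$, then $\lambda\le1/4$, the other eigenvalues are at least $1/2$, and
$$
-3/n\le v^\top Av\le-1/n,\qquad v_1w_1+4Q\le-1/n.\tag{A.8}
$$
Indeed, both expressions equal $-2/n$ at $(R_*,A_0)$.

Suppose that $N(R_0)\le1/\varepsilon$. Consider the line $\theta_0+sh$ with $R(0)=R_0$ and $A(0)=A_0$, so that $\|h\|\le\sqrt3\,N(R_0)$. Let $[0,s_*)$ be the maximal interval on which the line stays in $\Theta$ and
$$
\lambda>\varepsilon,\qquad\|R-R_0\|<\rho,\qquad\|A-A_0\|<\rho .
$$
Since $\dot\lambda=v^\top Av\le-1/n$ on this interval,
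$$
s_*\le n\lambda_0,\qquad\int_0^{s_*}\lambda^{-1/2}\,ds\le2n\sqrt{\lambda_0}.\tag{A.9}
$$
Also $\|E\|\le\|A\|/\lambda\le C/\varepsilon$, so $\mu\le C/(\nu\varepsilon^2)\le C$. The constants in the rest of this step do not depend on $\lambda_0$.

We have $K=vv^\top/\lambda+O(1)$, and hence $AKA=ww^\top/\lambda+O(1)$. By (A.7), $Z$ is the Gram matrix of vectors with squared lengths $2w_i^2/\lambda+O(1)$. These vectors can be written as $\sqrt{2/\lambda}\,w_iq_i+O(1)$ for some unit vectors $q_i$. Substituting into (A.7) gives
$$
\dot A_{ij}=\frac{w_iw_jd_{ij}}{\lambda}+O(\lambda^{-1/2}),\qquad d_{ij}:=\|q_i-q_j\|^2.\tag{A.10}
$$
Let $\Delta=\sum_{j\ge2}|w_j|d_{1j}\ge0$. Since $d_{ij}\le2d_{1i}+2d_{1j}$,
$$
\sum_{i,j\ge2}|w_iw_j|\,d_{ij}\le4Q\Delta,\qquad\text{and thus}\qquad\|\dot A\|\le C\Delta/\lambda+C\lambda^{-1/2}.\tag{A.11}
$$
The eigenvalue gap gives $\dot v=O(1)$. Hence (A.10) implies
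$$
\dot w_j=\frac{w_j}{\lambda}\sum_iv_iw_id_{ij}+O(\lambda^{-1/2}).
$$
The function $Q$ is locally Lipschitz. By (A.8) and (A.11), almost everywhere,
$$
\dot Q\le\frac{(v_1w_1+4Q)\Delta}{\lambda}+C\lambda^{-1/2}\le-\frac{\Delta}{n\lambda}+C\lambda^{-1/2}.
$$
Combining this with (A.11) gives $\|\dot A\|\le-C_1\dot Q+C_2\lambda^{-1/2}$ for positive constants $C_1,C_2$. We integrate, using $Q(0)=0$, $Q\ge0$ and (A.9), to obtain
$$
\|A-A_0\|\le C\sqrt{\lambda_0},\qquad\|R-R_0\|\le C\lambda_0\qquad\text{on }[0,s_*).
$$
Fix $\lambda_0\le\rho$ so that both bounds are at most $\rho/2$. As $s\uparrow s_*$, the matrix $R(s)$ converges to a correlation matrix with smallest eigenvalue at least $\varepsilon>\delta$. The inverse link is continuous there, so $\theta_0+s_*h\in\Theta$. By maximality of the interval, $\lambda(s_*)=\varepsilon$.

*Step 3: The bound at $R_0$.* Let $\psi=\frac12\log\det R$ along this line. Admissibility at $y=0$ gives $\ddot\psi\ge-\|h\|^2$, while $\dot\psi=\dot\lambda/(2\lambda)+O(1)$. Let $s_1$ be the time at which $\lambda=6\varepsilon$. By (A.8),
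$$
s_*-s_1\le5n\varepsilon,\qquad\dot\psi(s_1)\ge-\frac1{4n\varepsilon}-C,\qquad\dot\psi(s_*)\le-\frac1{2n\varepsilon}+C .
$$
Hence $5n\varepsilon\|h\|^2\ge1/(4n\varepsilon)-2C$. For small $\varepsilon$, this gives $N(R_0)\ge c_0/\varepsilon$ for a constant $c_0=c_0(n)\in(0,1]$. The same conclusion is immediate if $N(R_0)>1/\varepsilon$.

*Step 4: Transfer to the identity.* The segment from $I$ to $R_0$ lies in $\mathcal C_n(\delta)$, with all eigenvalues at least $\lambda_0$. Let $R_1$ be its first point with $N\ge c_0/\varepsilon$. If $R_1=I$, we are done.

Otherwise $N^2\le\varepsilon^{-2}\le\nu$ between $I$ and $R_1$. At these points $\|h\|^2/\nu\le\|Jh\|^2$ for every $h$, so (A.7) bounds the second derivative of the link:
$$
\|D^2r[h,h]\|\le C\|Jh\|^2 .
$$
By polarization, $\|D^2r[h,h']\|\le C\|Jh\|\,\|Jh'\|$. If the segment is traversed at unit speed in $r$, then for each fixed $h$ the derivative of $Jh$ has norm at most $C\|Jh\|$. Gronwall's inequality gives $\|J(R_1)h\|\ge c\,\|J(I)h\|$ for all $h$. Therefore
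$$
N(I)\ge c\,N(R_1)\ge c\,c_0/\varepsilon .
$$
Letting $\varepsilon^2\downarrow\delta^2+1/\nu$ completes the proof. ∎
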